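# On the Heavy-Traffic Formula for *c*-Weighted MaxWeight Scheduling in Large Input-Queued Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Maguluri, Squillante and Suk computed the heavy-traffic limit of the mean weighted queue length under cost-weighted MaxWeight in a switch of fixed size. We prove that in an $n\times n$ switch with every port at load $1-\epsilon$, their formula has error $O(n^2\log(1/\epsilon))$, uniformly in $n$ and $\epsilon\le1/2$. We assume costs of bounded ratio, arrival rates of order $1/n$, and bounded arrivals with light-tailed port totals. Arrivals within a slot may be correlated. For independent arrivals, the formula is therefore asymptotically exact along $\epsilon=n^{-\beta}$ for every $\beta>1$. An example with correlated arrivals shows that neither the factor $n^2$ nor the exponent $1$ can be improved under our assumptions.

## I. Introduction

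The input-queued switches that model data center networks are both large and heavily loaded. A heavy-traffic formula is useful for them only if it remains accurate as the number of ports grows.

MaxWeight scheduling is throughput optimal [9], [13]. Using the drift method of [3], Maguluri and Srikant [8] found the heavy-traffic limit of its mean total queue length when all ports are saturated. Lu et al. [7] extended this limit to $c$-weighted MaxWeight and linear costs, and Hurtado-Lange and Maguluri [5] extended it to generalized switches with correlated arrivals. For a fixed system, Hurtado-Lange, Varma and Maguluri [6] bounded the error by $O(\log(1/\epsilon))$. For growing $n$, the widest published range of validity that we know is that of [8]: unit costs, uniform Bernoulli traffic and $\epsilon=n^{-\beta}$ with $\beta>4$. Other policies are known to attain the order $n/\epsilon$ for $\beta\ge2$ [11], and nearly that order for all $\beta>0$ under uniform traffic [1].

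We determine, up to a logarithm, how heavy the traffic must be for the formula of [7] to apply. Let $J$ be the steady-state mean weighted queue length and $\Gamma$ the heavy-traffic constant. For costs of bounded ratio, rates of order $1/n$ and light-tailed bounded arrivals, we prove the two-sided estimate
$$|J-\Gamma/\epsilon|\le Cn^2\log(2/\epsilon),$$
with $C$ independent of $n$ and $\epsilon$. For independent arrivals $\Gamma$ has order $n$, so $\epsilon J/\Gamma\to1$ whenever $n\epsilon\log n\to0$. The lower estimate rests on a state space collapse result that controls all $n^2$ queues simultaneously.

Conversely, we give a family with correlated arrivals in which $J\ge n^2/8$, so that the formula fails when $n\epsilon\to\infty$. For independent arrivals we prove failure only at $\epsilon$ of order $n^{-1/2}$.

The model is given in §II and the results in §III. Concluding remarks and the proofs of the lemmas follow.

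## II. Model and Formulation

Let $n\ge2$, and let $Q_{ij}(t)$ be the number of packets at input $i$ destined for output $j$. Given costs $c_{ij}$, define $\langle B,B'\rangle_c=\sum_{ij}c_{ij}B_{ij}B'_{ij}$, with norm $\|\cdot\|_c$. In slot $t$, the $c$-weighted MaxWeight algorithm selects a permutation matrix $S(t)$ that maximizes $\langle Q(t),S\rangle_c$. Ties may be broken by any rule that uses only $Q(t)$ and independent randomization. Then
$$Q(t+1)=(Q(t)+A(t)-S(t))_+=Q(t)+A(t)-S(t)+U(t),$$
where $U(t)$ is the unused service.

The arrival matrices $A(t)\in\mathbb Z_+^{n\times n}$ are i.i.d. over time, with mean $\lambda=(1-\epsilon)\nu$. Here $\nu$ is doubly stochastic and $0<\epsilon\le1/2$. We call the arrivals *independent* if the entries of $A(t)$ are also independent of each other.

For a matrix $B$ and one of the $2n$ ports $v$, let $r_v(B)$ be the corresponding row or column sum. We assume that, for some $\kappa\ge1$,

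- **(A1)** $1\le c_{ij}\le\kappa$ for all $i,j$;
- **(A2)** $1/(\kappa n)\le\nu_{ij}\le\kappa/n$ for all $i,j$;
- **(A3)** $A_{ij}\le\kappa$ for all $i,j$, and $\mathbb E\,e^{r_v(A)/\kappa}\le6$ for all $v$.

For independent arrivals, the first part of (A3) implies the second, since $\mathbb E\,e^{r_v(A)/\kappa}\le e^{e-1}$. After rescaling $c$, every fixed-size family in the main theorem of [7] satisfies (A1)–(A3) for some $\kappa$. **Throughout, $C$ denotes a positive constant that depends only on $\kappa$** and may change from line to line.

Products and quotients of matrices are entrywise, as are the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$. We write $B\cdot B'=\sum_{ij}B_{ij}B'_{ij}$. A matrix $\psi$ is *additive* if $\psi_{ij}=w_i+\tilde w_j$. In that case $\psi\cdot B$ depends only on the port sums of $B$, and so
$$\psi\cdot S=\psi\cdot\nu=\frac1n\sum_{ij}\psi_{ij}.\tag{1}$$

As in [7], let $B_\parallel$ be the $c$-orthogonal projection of $B$ onto $\{\psi/c:\psi\text{ additive}\}$. Put $Z(B)=cB_\parallel$. Then $Z(B)$ is the unique additive matrix for which $Z(B)/c$ has the same port sums as $B$, and
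$$\|B_\parallel\|_c^2=Z(B)\cdot B=Z(B)\cdot(Z(B)/c).$$

For fixed $n$ and $\epsilon$, the norm $\|Q(t)\|_c$ has bounded increments and uniformly negative drift outside a finite set. Hence a stationary distribution exists, and every stationary distribution has finite moments of all orders [4]. Fix one, and extend the stationary process to $t\in\mathbb Z$. We omit the argument $t=0$ and write $Q^+=Q(1)$. The total unused service $N=\|U\|_1$ satisfies $N\le n$ and, by flow balance, $\mathbb EN=n\epsilon$.

The two quantities to be compared are
$$J=\mathbb E\sum_{ij}c_{ij}Q_{ij},\qquad \Gamma=\frac n2\,\mathbb E\|(A-\lambda)_\parallel\|_c^2 .$$

## III. Heavy Traffic Analysis

Write $x=cQ$ for the matrix of weights, $z=Z(Q)$ for its additive part, and $y=x-z$ for the remainder. We first control $y$ on average and at the scheduled queues. We then control all its entries, derive the main theorem, and examine where the formula fails.

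### A. Projection and Weight Gap

**Lemma 3.1.** *For every matrix $B$,*
$$\|Z(B)\|_\infty\le\frac Cn\max_v|r_v(B)|,\qquad \|Z(B)\|_1\le C\sum_v|r_v(B)|,\qquad \|B_\parallel\|_c^2\le\frac Cn\sum_v r_v(B)^2 .$$
*If $B\ge0$, then every entry of $Z(B)$ is at least $-C\|B\|_1/n^2$.*

In particular, (A3) gives $\Gamma\le Cn$. For $q\in\mathbb R_+^{n\times n}$, define the *weight gap*
$$g(q)=\frac1n\max_{S'}\langle q,S'-\lambda\rangle_c ,$$
where $S'$ ranges over permutation matrices. This function is convex and nonnegative. We write $g=g(Q)$.

**Lemma 3.2.** *For all $t\ge0$, $\;\mathbb P(g>t)\le Ce^{-t/C}$.*

Both lemmas are proved in Appendix A.

By duality for the assignment problem, there is an additive matrix $\theta\ge x$ that equals $x$ at the scheduled queues. Put $s=\theta-x\ge0$. By (1), $ng=s\cdot\nu+\epsilon\,x\cdot\nu$. Also $z=\theta-Z(s/c)$, so $y=Z(s/c)-s$. Thus (A2) and Lemma 3.1 give
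$$\|s\|_1\le\kappa n^2g,\qquad \|y\|_1\le Cn^2g,\qquad y_{ij}\ge-Cg\ \text{ whenever }S_{ij}=1.\tag{2}$$

### B. State Space Collapse

The collapse results of [7], [8] bound moments of the Euclidean distance to a cone, with constants that grow polynomially in $n$. We need an entrywise bound.

**Proposition 3.1.** *Under (A1)–(A3),*
$$\mathbb P\big(\|y\|_\infty>C\log(2/\epsilon)\big)\le Cn\epsilon .$$

*Proof.* Let $\delta=\delta(\kappa)\in(0,1)$ be the constant of Lemma B.1 in Appendix B. We may assume $n\epsilon\le\delta$, since otherwise the claim is trivial. For $L\ge\kappa$, put $h(\tau)=L+\delta\tau/n$. Consider the event that, for all integers $\tau\ge0$ and all $(i,j)$,
$$g(Q(-\tau))\le h(\tau),\qquad \Big|\sum_{t=-\tau}^{-1}(A_{ij}(t)-\lambda_{ij})\Big|\le h(\tau),\qquad \sum_{t=-\tau}^{-1}N(t)\le\delta\tau.\tag{3}$$
On this event, Lemma B.1 gives $\|y\|_\infty\le CL$.

For a given $\tau$, the first inequality fails with probability at most $Ce^{-h(\tau)/C}$, by Lemma 3.2. The sum in the second has terms bounded by $\kappa$ and variance at most $\kappa^2\tau/n\le\kappa^2h(\tau)/\delta$. Bernstein's inequality therefore gives the same bound for it. Summing over $\tau$ and $(i,j)$ yields $Cn^3e^{-L/C}$. Since $n\le1/\epsilon$, this is at most $C\epsilon$ for a suitable $L=C\log(2/\epsilon)$.

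Finally, by the maximal ergodic inequality for the stationary sequence $N(t)$, the third inequality fails for some $\tau$ with probability at most $\mathbb EN/\delta=n\epsilon/\delta$. ∎

### C. Weighted Sum of Queue Lengths

**Theorem 3.1.** *Under (A1)–(A3), for all $n\ge2$ and $0<\epsilon\le1/2$, the $c$-weighted MaxWeight algorithm satisfies*
$$\Big|\,\mathbb E\sum_{ij}c_{ij}Q_{ij}-\frac\Gamma\epsilon\,\Big|\le Cn^2\log\frac2\epsilon ,$$
*where $C$ depends only on $\kappa$.*

*Proof. Upper bound.* We use the test function $V(q)=\frac12\|q_\parallel\|_c^2$ of [7], [8], whose gradient is $Z(q)$. Convexity and $S_\parallel=\nu_\parallel$ give
$$V(Q^+)-V(Q)\le z\cdot(A-S)+\tfrac12\|(A-\nu)_\parallel\|_c^2+Z(Q^+)\cdot U .$$
If $U_{ij}=1$, then $S_{ij}=1$ and $x_{ij}=0$, so $z_{ij}=-y_{ij}\le Cg$ by (2). The port sums of $Q^+-Q$ are at most $\kappa n$ in absolute value, so $\|Z(Q^+)-z\|_\infty\le C$. Also $\|\nu_\parallel\|_c^2\le C$. Taking expectations and using (1),
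$$\frac\epsilon n\,\mathbb E\sum_{ij}z_{ij}\le\frac\Gamma n+C\epsilon^2+C\,\mathbb E[N(1+g)].$$
For every $t\ge0$ we have $\mathbb E[Ng]\le tn\epsilon+n\,\mathbb E(g-t)_+$. With $t=C\log(2/\epsilon)$, Lemma 3.2 bounds this by $Cn\epsilon\log(2/\epsilon)$. (The logarithm in [6] arises in the same way.) Since $\mathbb E\|x-z\|_1\le Cn^2$ by (2) and Lemma 3.2, the upper bound follows.

*Lower bound.* Here $V$ does not suffice, because the exceptional event in Proposition 3.1 could carry all of the unused service. We instead use a test function whose gradient is bounded below everywhere.

By Lemma 3.1, $\|Z(A-\lambda)\|_\infty\le D_0$ for a constant $D_0=D_0(\kappa)$. Since $z\ge-y$, Proposition 3.1 provides $0<D\le C\log(2/\epsilon)$ such that
$$\Omega=\{\min_{ij}z_{ij}\ge D_0-D\}\quad\text{satisfies}\quad \mathbb P(\Omega)\ge1-Cn\epsilon.$$
Define
$$V_D(q)=\max\big\{\psi\cdot q-\tfrac12\psi\cdot(\psi/c)\;:\;\psi\text{ additive},\ \psi\ge-D\big\}.\tag{4}$$
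Then $0\le V_D\le V$, so $V_D(Q)$ is integrable. Let $\psi$ be the maximizer at $q=Q$. On $\Omega$ it equals the unconstrained maximizer $z$.

Put $\Delta=\mathbf 1_\Omega Z(A-\lambda)$. The matrix $\psi+\Delta$ is feasible in (4), and using it at $q=Q^+$ gives
$$V_D(Q^+)-V_D(Q)\ge\psi\cdot(A-S)+(\psi+\Delta)\cdot U+\Delta\cdot(Q-\psi/c)+\Big[\Delta\cdot(A-S)-\tfrac12\Delta\cdot(\Delta/c)\Big].$$
We treat the four terms in turn.

- The first has mean $-(\epsilon/n)\,\mathbb E\sum_{ij}\psi_{ij}$, by (1).
- The second is at least $-DN$.
- The third vanishes, because $\Delta$ is additive and $Q-z/c$ has zero port sums.
- The bracket equals $\frac12\mathbf 1_\Omega\|(A-\lambda)_\parallel\|_c^2-\epsilon\,\Delta\cdot\nu$. Since $A$ is independent of $Q$, its mean is $\mathbb P(\Omega)\Gamma/n$.

The left side has mean zero. Using $\Gamma\le Cn$, we obtain
$$\mathbb E\sum_{ij}\psi_{ij}\ge\mathbb P(\Omega)\frac\Gamma\epsilon-Dn^2\ge\frac\Gamma\epsilon-Cn^2\log\frac2\epsilon .$$
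Lemma C.1 in Appendix C and Lemma 3.2 give $\mathbb E\|\psi-x\|_1\le Cn^2$, which completes the proof. ∎

### D. Explicit Expression and Joint Limits

Let $e_{ij}$ be the matrix with a single $1$ in position $(i,j)$. Put $\zeta_{ij}=\|(e_{ij})_\parallel\|_c^2$ and $\sigma_{ij}^2=\operatorname{Var}A_{ij}$.

**Corollary 3.1.** *Consider switches with independent arrivals that satisfy (A1)–(A3) with a common $\kappa$. Then*
$$\epsilon J=\big(1+O(n\epsilon\log(2/\epsilon))\big)\,\frac n2\sum_{ij}\sigma_{ij}^2\zeta_{ij}.$$
*The relative error tends to zero if $n\epsilon\log n\to0$, and in particular along $\epsilon=n^{-\beta}$ for every $\beta>1$.*

*Proof.* Independence gives $\Gamma=\frac n2\sum_{ij}\sigma_{ij}^2\zeta_{ij}$. Consider the $n$ matrices that equal $1/c$ on one row and vanish elsewhere. They are $c$-orthogonal, lie in the range of the projection, and have squared norm at most $n$. Bessel's inequality therefore gives
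$$\Gamma\ge\tfrac12\sum_{\text{inputs }v}\operatorname{Var}r_v(A).\tag{5}$$
Now $\sigma_{ij}^2\ge\lambda_{ij}(1-\lambda_{ij})$, and $\lambda_{ij}\le1-1/(2\kappa)$ by (A2). Hence $\Gamma\ge n/(8\kappa)$, and Theorem 3.1 gives the estimate. For the last claim, write $\log(2/\epsilon)=\log n+\log(2/(n\epsilon))$. ∎

Inequality (5) does not use independence. Thus the same estimate of $\epsilon J/\Gamma$ holds for correlated arrivals whose input-port variances are bounded away from zero.

**Remark 3.1.** For fixed $n$, letting $\epsilon\downarrow0$ recovers the main theorem of [7]. The constant is printed there as $\frac n2\langle\sigma^2,\zeta\rangle_c$, which has an extra factor $c_{ij}$ in each term. That factor must be omitted, since $J$ and $\zeta$ are both homogeneous of degree one in $c$.

**Remark 3.2.** For unit costs, $\zeta_{ij}=(2n-1)/n^2$. Under independent uniform Bernoulli traffic we obtain, with an absolute implied constant,
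$$\mathbb E\sum_{ij}Q_{ij}=\frac1\epsilon\Big(n-\frac32+\frac1{2n}\Big)+O\Big(n^2\log\frac2\epsilon\Big).$$

### E. Failure of the Formula in Lighter Traffic

Let $n=2m$ and $\nu_{ij}=1/n$. Split $\{1,\dots,n\}$ into halves $I_1$ and $I_2$. Assign cost $K\ge4$ to the blocks $H_1=I_1\times I_2$ and $H_2=I_2\times I_1$, and cost $1$ to the two diagonal blocks. When few queues hold more than one packet, the algorithm behaves like a static priority rule and wastes capacity. This resembles the instability of maximum size matching in [9].

**Proposition 3.2.** *The following systems satisfy (A1)–(A3) with $\kappa=K$.*

*(i) Let $K=4$. In each slot, let each of the four blocks independently receive a uniformly random $m\times m$ permutation matrix with probability $(1-\epsilon)/2$, and nothing otherwise. If $n\ge100$ and $\epsilon\le1/10$, then $J\ge n^2/8$.*

*(ii) Let the arrivals be independent Bernoulli. There is an absolute constant $\eta>0$ such that, for each $K\ge4$ and all sufficiently large even $n$, the choice $\epsilon=\eta/\sqrt n$ gives $\epsilon J/\Gamma\ge\eta^2K/9$.*

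Since $\Gamma\le Cn$, part (i) gives $J-\Gamma/\epsilon\ge n^2/16$ once $n\epsilon$ exceeds a constant, and $\epsilon J/\Gamma\to\infty$ when $n\epsilon\to\infty$. By (5), the same family has $\epsilon J/\Gamma\to1$ when $n\epsilon\log n\to0$. Part (ii), with $K$ large, shows that some relation between $n$ and $\epsilon$ is needed for independent arrivals too.

*Proof.* Let $\mu_a(Q)$ be the largest size of a matching of nonempty queues in $H_a$. Lemma D.1 in Appendix D shows that in both cases
$$\mathbb E\max(\mu_1,\mu_2)\le\frac{m(1+\epsilon)}2+\frac{J}{(K-2)(n-1)}.\tag{6}$$
Note also that $\mathbb E[A\cdot S]\le1$.

(i) If $H_a$ receives a permutation matrix, then $\mu_a(Q^+)\ge m-A\cdot S$. The left side of (6) is therefore at least $m(1-(1+\epsilon)^2/4)-1$. For $\epsilon\le1/10$ and $n\ge100$, this gives $J\ge(n-1)(0.1475\,n-2)\ge n^2/8$.

(ii) We first bound $\Gamma$. Let $I(i)$ be the half containing $i$. The matrix
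$$m^{-1}\mathbf 1_{\{i\}\times I(i)}+m^{-1}\mathbf 1_{I(j)\times\{j\}}-m^{-2}\mathbf 1_{I(j)\times I(i)}$$
has the same port sums, and hence the same projection, as $e_{ij}$. Its $c$-norm is at most $3/\sqrt m$ when $m\ge K$. Thus $\zeta_{ij}\le18/n$ and $\Gamma\le9n$.

Put $\eta_0=1/2000$ and $\eta=\eta_0/100$. It remains to show $J\ge\eta Kn^{3/2}$, so we may assume $J\le Kn^{3/2}$. Then (6) and Markov's inequality give $\mathbb P(\mu_2\le3m/4)\ge1/4$ for large $n$.

Condition on $Q$, on $S$, and on all arrivals except those at the unscheduled queues of $H_1$. This determines $\mu_2(Q^+)$. Applying Lemma D.2 with $t=\mu_2(Q^+)$ and using stationarity gives $\mathbb E|\mu_1-\mu_2|\ge\eta_0\sqrt n/12$.

At most $\mu_a+A\cdot S$ packets leave $H_a$ in a slot, so $\mathbb E\mu_a\ge m(1-\epsilon)/2-1$. Since $2\max(\mu_1,\mu_2)=\mu_1+\mu_2+|\mu_1-\mu_2|$, inequality (6) yields, for large $n$,
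$$\frac{J}{(K-2)(n-1)}\ge\frac{\eta_0\sqrt n}{24}-m\epsilon-1\ge\frac{\eta_0\sqrt n}{30}.$$
As $K-2\ge K/2$, the claim follows. ∎

## IV. Conclusions

Under (A1)–(A3), the heavy-traffic formula for $c$-weighted MaxWeight is accurate to $O(n^2\log(1/\epsilon))$ for every switch size. Over this class, which includes correlated arrivals, its range of validity ends at $\epsilon$ of order $1/n$, up to a logarithmic factor.

We do not know whether the logarithm can be removed. For independent arrivals, we also leave open whether the formula always holds along $\epsilon=n^{-\beta}$ with $1/2<\beta\le1$.

## Appendix: Additional Proofs

### A. Projection and Weight Gap

*Proof of Lemma 3.1.* Write $Z(B)_{ij}=w_i+\tilde w_j$ and $\bar r=n^{-2}\sum_v|r_v(B)|$. Let $d_i$ and $\tilde d_j$ be the row and column sums of $1/c$. They lie in $[n/\kappa,n]$. Let $f_i$ be the $i$th row sum of $B$ divided by $d_i$, and define $\tilde f_j$ likewise for columns.

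In this proof only, matrices act on vectors in the usual way. The port-sum equations read
$$w+P\tilde w=f,\qquad \tilde w+\tilde Pw=\tilde f,$$
where $P_{ij}=1/(c_{ij}d_i)$ and $\tilde P_{ji}=1/(c_{ij}\tilde d_j)$. Both matrices are stochastic, with entries in $[1/(\kappa n),\kappa/n]$. Hence $\|P\tilde f\|_\infty+\|\tilde Pf\|_\infty\le\kappa^2\bar r$.

The vector $e=w-f$ satisfies
$$e=-P\tilde f+P\tilde Pf+P\tilde Pe .$$
The lower bound on the entries of $P$ shows that $P\tilde P$ contracts the oscillation $\max e-\min e$ by the factor $1-1/\kappa$. The oscillation of $e$ is therefore at most $2\kappa^3\bar r$.

Adding a constant to $w$ and subtracting it from $\tilde w$, we may assume $\|e\|_\infty\le\kappa^3\bar r$. Then $\|\tilde w-\tilde f\|_\infty=\|\tilde P(f+e)\|_\infty\le2\kappa^3\bar r$, and so
$$|Z(B)_{ij}-f_i-\tilde f_j|\le3\kappa^3\bar r .$$
All four claims follow. For the third, use $\|B_\parallel\|_c^2\le\sum_{ij}Z(B)_{ij}^2$ and $\bar r^2\le2n^{-3}\sum_vr_v(B)^2$. ∎

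The next proof views MaxWeight as a subgradient iteration, as in [12]. It combines the standard distance estimate for such iterations [10] with a level-by-level use of stationarity in the manner of [2].

*Proof of Lemma 3.2.* Put $\xi=\kappa(1+\|A\|_1/n)$, which is independent of $(Q,S)$. We have
$$\|Q^+-Q\|_c^2\le\|A-S\|_c^2\le\kappa n\xi,\qquad g(Q^+)\le g+\xi,$$
the latter because $Q-S\le Q^+\le Q+A$. Jensen's inequality and (A3) give $\mathbb Ee^{\xi/\kappa^2}\le6e$. With $b=2\kappa^2$, it follows that $\mathbb E[\xi\mathbf 1\{\xi>t\}]\le C\min(1,e^{-t/b})$ for all real $t$.

For $\omega\ge0$, let $\Phi(q)$ be the squared $c$-distance from $q$ to the closed convex set $\{p\ge0:g(p)\le\omega\}$. This set contains $0$, so $\Phi(Q)$ is integrable.

Suppose $g>\omega$, and let $p$ be the point of the set nearest to $Q$. Since $p\ge0$, we have $\Phi(Q^+)\le\|Q+A-S-p\|_c^2$. Moreover, $\langle Q-p,S-\lambda\rangle_c\ge n(g-\omega)$. Hence
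$$\mathbb E[\Phi(Q^+)-\Phi(Q)\mid Q]\le-2n(g-\omega)+\kappa n\,\mathbb E\xi.$$
If instead $g\le\omega$, then $\Phi(Q)=0$ and $\Phi(Q^+)\le\kappa n\xi\,\mathbf 1\{g+\xi>\omega\}$.

Write $\pi(t)=\mathbb P(g>t)$. Stationarity now gives, for some $C_*=C_*(\kappa)$,
$$\mathbb E(g-\omega)_+\le\frac\kappa2\,\mathbb E[\xi\mathbf 1\{g+\xi>\omega\}]\le C_*\,\mathbb E\min(1,e^{(g-\omega)/b})=\frac{C_*}b\int_0^\infty\pi(\omega-u)e^{-u/b}\,du .$$

Let $H=\max(2eC_*,2b)$. The bound $\pi(t)\le e^{1-t/H}$ is trivial for $t\le H$. If it holds for all $t\le\omega$, then
$$H\pi(\omega+H)\le\mathbb E(g-\omega)_+\le2C_*e^{1-\omega/H}\le He^{-\omega/H},$$
so it holds at $\omega+H$. Induction over intervals of length $H$ finishes the proof. ∎

### B. State Space Collapse

**Lemma B.1.** *There is $\delta=\delta(\kappa)\in(0,1)$ such that, if $\epsilon\le\delta$, $L\ge\kappa$ and (3) holds, then $\|y(0)\|_\infty\le CL$.*

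*Proof.* Put $\hat y(t)=x(t)-z(0)$, so that $\hat y(0)=y(0)$. By (3), for every port $v$,
$$|r_v(Q(0)-Q(-\tau))|\le nh(\tau)+\epsilon\tau+\delta\tau\le3nh(\tau).\tag{7}$$
Lemma 3.1 gives $\|z(0)-z(-\tau)\|_\infty\le Ch(\tau)$. Together with (2), this yields $C_0=C_0(\kappa)>0$, independent of $\delta$ and $L$, such that
$$\hat y_{ij}(-\tau)\ge-C_0h(\tau)\quad\text{whenever }S_{ij}(-\tau)=1.\tag{8}$$
Set
$$C_1=C_0+3,\qquad C_2=6+2C_1,\qquad \delta=\min\Big\{\frac1{2\kappa(C_0+2)},\ \frac1{8C_2+1}\Big\}.$$

*Step 1: no entry is very negative.* Fix $(i,j)$ and $\tau\ge0$. For $\tau'>\tau$, the queue receives at least $(\tau'-\tau)/(2\kappa n)-2h(\tau')$ packets in slots $-\tau',\dots,-\tau-1$. This tends to infinity with $\tau'$, so the queue was scheduled at some time before $-\tau$. Let $-\tau'$ be the last such time. By (8) and the choice of $\delta$,
$$\hat y_{ij}(-\tau)\ge-(C_0+2)h(\tau')-\kappa+\frac{\tau'-\tau}{2\kappa n}\ge-C_1h(\tau).\tag{9}$$
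In particular, $y_{ij}(0)\ge-C_1L$.

*Step 2: each port schedules a large entry less than half of the time.* Consider the slots $-T,\dots,-1$, where $T=\lceil8C_2nL\rceil$. Then $h(T)\le2L$. In this window each queue receives at most
$$M=(\kappa(8C_2+1)+2)L$$
packets, so no entry of $\hat y$ rises by more than $\kappa M$.

Fix a row $i$. By (7), $\sum_l\hat y_{il}(-T)/c_{il}\le6nL$. Combining this with (9),
$$\sum_l\frac{(\hat y_{il}(-T))_+}{c_{il}}\le C_2nL.\tag{10}$$
Call a slot $t$ *high* for row $i$ if its scheduled queue $(i,l)$ has $\hat y_{il}(t)>2\kappa M$. Such a queue must have $\hat y_{il}(-T)>\kappa M$.

At the start of the $k$th high slot in which $(i,l)$ actually transmits,
$$c_{il}\le\hat y_{il}(t)\le\hat y_{il}(-T)+c_{il}(M-k+1).$$
Hence $k\le\hat y_{il}(-T)/c_{il}+M\le2\hat y_{il}(-T)/c_{il}$. By (10), at most $2C_2nL\le T/4$ high slots involve a transmission in row $i$. By (3), at most $\delta T<T/4$ involve unused service. So fewer than half of the slots are high for row $i$. The same holds for each column.

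*Step 3: no entry is very positive.* Fix $(i,j)$. By Step 2, some slot $t$ in the window is high for neither row $i$ nor column $j$. If $(i,j)$ is scheduled in that slot, then $\hat y_{ij}(t)\le2\kappa M$.

Otherwise, let $(i,l)$ and $(k,j)$ be scheduled. Exchanging them for $(i,j)$ and $(k,l)$ cannot increase the weight. Since $z(0)$ is additive, (9) gives
$$\hat y_{ij}(t)\le\hat y_{il}(t)+\hat y_{kj}(t)-\hat y_{kl}(t)\le4\kappa M+2C_1L .$$
In both cases $y_{ij}(0)\le5\kappa M+2C_1L\le CL$. ∎

### C. The Constrained Maximizer

**Lemma C.1.** *For every $D\ge0$, the maximizer $\psi$ of (4) at $q=Q$ satisfies $\|\psi-x\|_1\le Cn^2g$.*

*Proof.* Both $\psi$ and $\theta$ are additive and at least $-D$. We can therefore write
$$\psi_{ij}=w_i+\tilde w_j-D,\qquad\theta_{ij}=u_i+\tilde u_j-D,$$
with all components nonnegative. Let $\alpha_v$ be $w_i-u_i$ if $v$ is input $i$, and $\tilde w_j-\tilde u_j$ if $v$ is output $j$.

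The optimality conditions for $(w,\tilde w)\ge0$ state that $r_v(\psi/c-Q)\ge0$, with equality if the component at $v$ is positive. Put $B=(\psi-\theta)/c=\psi/c-Q-s/c$. Then
$$r_v(B)\ge-r_v(s/c),\quad\text{with equality if }\alpha_v>0.\tag{11}$$

An entry of $B$ is positive if both of its ports have $\alpha_v>0$, and nonpositive if neither does. Consequently,
$$\sum_{ij}B_{ij}\le\sum_{v:\,\alpha_v>0}r_v(B)\le0 .$$
Thus $\sum_vr_v(B)\le0$, and (11) gives $\sum_v|r_v(B)|\le2\sum_vr_v(s/c)\le4\|s\|_1$. Since $\psi-x=Z(B)+s$, the claim follows from Lemma 3.1 and (2). ∎

### D. Lemmas for Proposition 3.2

**Lemma D.1.** *Inequality (6) holds for both systems in Proposition 3.2.*

*Proof.* The schedule $S$ has the same number $k$ of entries in $H_1$ as in $H_2$, and $m-k$ entries in each diagonal block. Flow balance in a diagonal block gives $\mathbb Ek\le m(1+\epsilon)/2$. Define
$$X=\sum_{ij}c_{ij}S_{ij}(Q_{ij}-1)_+ .$$

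Suppose $\mu_a>k$. The symmetric difference of $S\cap H_a$ with a largest matching of nonempty queues in $H_a$ contains $\mu_a-k$ vertex-disjoint augmenting paths.

Take one such path, with $\ell$ scheduled and $\ell+1$ unscheduled entries. Its two end ports are scheduled in the diagonal blocks. Remove those two diagonal-block entries and the $\ell$ scheduled entries, insert the other $\ell+1$, and complete the result to a permutation. The weight cannot increase, so
$$K(\ell+1)\le K\ell+2+\sum_{\text{removed}}c_{ij}(Q_{ij}-1)_+ .$$
Different paths remove different entries. Hence $(K-2)(\max(\mu_1,\mu_2)-k)\le X$.

Since $A_{ij}\in\{0,1\}$, the one-step change in $Q_{ij}(Q_{ij}-1)/2$ is
$$A_{ij}(1-S_{ij})Q_{ij}-(1-A_{ij})S_{ij}(Q_{ij}-1)_+ .$$
Its mean is zero and $\lambda_{ij}\le1/n$, so $\mathbb EX\le J/(n-1)$. This proves (6). ∎

**Lemma D.2.** *Fix a subset of $H_1$, a schedule $S$ and a number $t\le3m/4$. Add to the subset each unscheduled entry of $H_1$ independently with probability $p=(1-\epsilon)/n$. Let $\mu$ be the largest size of a matching in the result, and let $\eta_0=1/2000$. If $n$ exceeds an absolute constant, then $\mathbb P(|\mu-t|\le\eta_0\sqrt n)\le2/3$.*

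*Proof.* We use a standard sprinkling argument. In a second round, add each unscheduled entry of $H_1$ independently with probability $\vartheta=n^{-3/2}/4$. Let $\mu'$ be the new largest matching size.

The relative entropy of the law of the added entries after two rounds, with respect to their law after one, is at most $m^2\vartheta^2/p\le1/32$. By Pinsker's inequality, the laws of $\mu$ and $\mu'$ are within $1/8$ in total variation.

Suppose $|\mu-t|\le\eta_0\sqrt n$. For large $n$, a largest matching then leaves at least $n/10$ rows and $n/10$ columns of $H_1$ free. The number of second-round entries joining free ports is binomial, with mean at least $(1-o(1))\sqrt n/400$. The expected number of pairs of second-round entries that share a port is at most $m^3\vartheta^2\le1$. So, with conditional probability $1-o(1)$, we have $\mu'\ge\mu+\sqrt n/500$, and hence $|\mu'-t|>\eta_0\sqrt n$.

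The probability $\pi$ in the statement therefore satisfies $(1-o(1))\pi\le1-\pi+1/8$. This gives $\pi\le2/3$ for large $n$. ∎

## References

[1] T. Ameen, W. Wang. Approaching optimal scaling of queue size for an input-queued switch. arXiv:2610.37521, 2026.

[2] D. Bertsimas, D. Gamarnik, J. N. Tsitsiklis. Performance of multiclass Markovian queueing networks via piecewise linear Lyapunov functions. *Ann. Appl. Probab.*, 2001.

[3] A. Eryilmaz, R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Syst.*, 2012.

[4] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.

[5] D. Hurtado-Lange, S. T. Maguluri. Heavy-traffic analysis of queueing systems with no complete resource pooling. arXiv:1904.10096, 2019.

[6] D. Hurtado-Lange, S. M. Varma, S. T. Maguluri. Logarithmic heavy traffic error bounds in generalized switch and load balancing systems. arXiv:2003.07821, 2020.

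[7] Y. Lu, S. T. Maguluri, M. S. Squillante, T. Suk. On heavy-traffic optimal scaling of $c$-weighted MaxWeight scheduling in input-queued switches. arXiv:1907.02115, 2019.

[8] S. T. Maguluri, R. Srikant. Heavy traffic queue length behavior in a switch under the MaxWeight algorithm. *Stoch. Syst.*, 6(1):211–250, 2016.

[9] N. McKeown, V. Anantharam, J. Walrand. Achieving 100% throughput in an input-queued switch. *Proc. INFOCOM*, 1996.

[10] A. Nedić, D. P. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM J. Optim.*, 2001.

[11] D. Shah, N. S. Walton, Y. Zhong. Optimal queue-size scaling in switched networks. *Ann. Appl. Probab.*, 2014.

[12] A. Sharifnassab, J. N. Tsitsiklis, S. J. Golestani. Fluctuation bounds for the max-weight policy with applications to state space collapse. *Stoch. Syst.*, 2020.

[13] L. Tassiulas, A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automat. Control*, 1992.
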